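\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{prob}{Problem}

\newcommand{\RR}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cY}{\mathcal Y}
\newcommand{\one}{\mathbf 1}
\newcommand{\conv}{\operatorname{co}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\reach}{\cS\overset{\cS}{\longrightarrow}\cF_0}

\begin{document}

\title[Reach Control by Two Affine Feedbacks]
{Reach Control on Simplices by Two Affine Feedbacks
When the Possible Equilibria Form a Face}
\author{Claude}
\date{Autonomous unpublished manuscript}

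\begin{abstract}
We give a short proof of a theorem of Broucke and Ganness: if the possible
equilibria of an affine system in a simplex form a face, or there are none,
then the reach control problem is solvable by piecewise affine feedback exactly
when it is solvable by open-loop controls. The proof needs no reach control
indices, $M$-matrices or iterated subdivision. It also shows that two affine
feedbacks separated by one hyperplane suffice, and that solvability can be
tested one vertex at a time. Like the original proof, ours does not count
sliding off the end of a face as an exit. We state this rule explicitly and
show by an example that the theorem fails without it.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the \emph{reach control problem} (RCP), in which every state
of an affine control system on a simplex must be steered out through one
designated facet. The problem originates with Habets and van Schuppen
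\cite{HVS01,HVS04}. It serves as the local step in controlling a system on a
triangulated state space. The affine feedbacks that solve it were characterized
in \cite{HCS06,RB06}: they must satisfy certain inequalities at the vertices and
have no equilibrium in the simplex.

Suppose that the points of the simplex which some input makes into equilibria
form a face, possibly empty. Broucke \cite{B10} showed that continuous feedback
then achieves no more than affine feedback. Broucke and Ganness
\cite[Theorem~32]{BG} showed that discontinuous piecewise affine feedback
achieves as much as open-loop control. Our purpose is to prove this last theorem
by a direct argument.

\section{Contributions}

The proof in \cite{BG} disposes of three cases by theorems of \cite{B10}. In the
remaining case it groups the vertices according to linear dependencies among
their control directions. This leads to the reach control indices, whose
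properties are established with $M$-matrices. One simplex is then cut off for
each index, and each piece receives its own feedback.

We avoid linear dependencies altogether. The idea is visible in a triangle
$\conv\{v_0,v_1,v_2\}$ whose possible equilibria fill the exit edge $[v_1,v_2]$.
Suppose there is one control direction $b$, and the constraints permit $b$ at
$v_2$, where it points out, and $-b$ at $v_1$, where it points in. Interpolating
these velocities creates an equilibrium between $v_1$ and $v_2$. If instead we
assign velocity zero to $v_2$, the only equilibrium is $v_2$ itself. So we use
the first feedback near $v_2$ and the second one elsewhere.

The same construction works for any dimension and any number of inputs.
Open-loop solvability provides, at each vertex of the face of possible
equilibria, a velocity that leads off that face (Theorem~\ref{thm:nec}). We
replace by zero those that lead out of the simplex. All equilibria are thereby
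confined to the face spanned by the altered vertices, and near that face the
unaltered velocities push the state out (Theorem~\ref{thm:pwa}). The outside
results used are Gronwall's inequality, Nagumo's theorem and Hoffman's error
bound. No result on reach control is assumed. The bound of two affine feedbacks
and the vertex test for solvability are not in \cite{BG}.

One point in the formulation needs care. Broucke and Ganness reject trajectories
that slide out of the simplex along the exit facet, and their proof relies on
this, but their written definition does not quite enforce it. We state the rule
as condition (iv) of Problem~\ref{prob}. Remark~\ref{rem:iv} shows that we need
no more of it than they use, and Section~\ref{sec:counter} shows that the
theorem is false if it is omitted.

Several ingredients have antecedents. For controllable systems with $n$ states
and $n-1$ inputs, Lin and Broucke give a feedback with two affine pieces
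\cite[Theorem~4.2]{LB}. In that setting they also observe that a slice parallel
to the control directions traps trajectories if it consists of possible
equilibria \cite[Lemma~3.3]{LB}. The proof of Theorem~\ref{thm:nec} extends this
observation to any number of inputs. The idea of combining two affine feedbacks
with deliberately placed equilibria is due to Ashford and Broucke \cite{AB}, who
blend them in time and rely on the reach control indices. Ambiguities in the
notion of exit through a facet are studied by Ornik and Broucke \cite{OB}. (We
describe \cite{AB,OB} from memory.)

Section~\ref{sec:problem} sets up the problem, and Section~\ref{sec:nec} derives
the vertex condition. Section~\ref{sec:pwa} constructs the feedback and ends
with the main theorem. Section~\ref{sec:ex} has two examples. The Appendix
proves a standard lemma and a claim made in Remark~\ref{rem:iv}.

\emph{Notation.} We write $\RR^n_+$ for the closed nonnegative orthant,
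$e_1,\dots,e_n$ for the standard basis, and $\one=e_1+\dots+e_n$. The convex
hull is denoted by $\conv$, and the Bouligand tangent cone of $\cD$ at $x$ by
$T_\cD(x)$.

\section{Problem Statement}
\label{sec:problem}

Let $\cS=\conv\{v_0,\dots,v_n\}\subset\RR^n$ be an $n$-dimensional simplex with
exit facet $\cF_0=\conv\{v_1,\dots,v_n\}$. The problem is unaffected by affine
changes of coordinates, so we take $v_0=0$ and $v_i=e_i$. Thus
\[
\cS=\{x\in\RR^n_+\mid \one\cdot x\le1\},\qquad
\cF_0=\{x\in\RR^n_+\mid \one\cdot x=1\}.
\]
The system is
\begin{equation}\label{eq:sys}
\dot x=Ax+Bu+a,\qquad u\in\RR^m .
\end{equation}
Let $\cB$ be the image of $B$. The set of possible equilibria in $\cS$ is
\[
\cG:=\{x\in\cS\mid Ax+a\in\cB\}.
\]
The hypothesis of \cite[Theorem~32]{BG} is the following.

\begin{assum}\label{assum}
The set $\cG$ is empty or is a face of $\cS$, possibly $\cS$ itself.
\end{assum}

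For $x\in\cS$ put
\[
\cC(x):=\{y\in\RR^n\mid e_j\cdot y\ge0\text{ whenever }x_j=0\},\qquad
\cY(x):=(Ax+a+\cB)\cap\cC(x).
\]
The inequalities defining $\cC(x)$ are the \emph{invariance conditions}, and
$\cY(x)$ is the set of available velocities that obey them. Note that
$\cY(x)=\cB\cap\cC(x)$ for $x\in\cG$. We call a polytope $\cD\subset\cG$
\emph{sealed} if $\cY(x)\subset T_\cD(x)$ for every $x\in\cD$, that is, if no
permitted velocity points out of $\cD$.

Trajectories are absolutely continuous solutions of \eqref{eq:sys}. A feedback
is a bounded Borel function on a neighborhood of $\cS$, so that a trajectory can
be followed as it leaves.

\begin{prob}[RCP]\label{prob}
Find a feedback $u=k(x)$ and an $\varepsilon>0$ such that a closed-loop
trajectory starts from each point of $\cS$, and each such trajectory $\phi$,
with input $\mu(t)=k(\phi(t))$, satisfies the following for some $T\ge0$ and
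$\gamma>0$.
\begin{enumerate}
\item[(i)] $\phi([0,T])\subset\cS$, $\phi(T)\in\cF_0$, and $\phi(t)\notin\cS$
for $T<t<T+\gamma$.
\item[(ii)] $\|A\phi(t)+B\mu(t)+a\|>\varepsilon$ for every $t\in[0,T]$.
\item[(iii)] $A\phi(t)+B\mu(t)+a\in\cC(\phi(t))$ for every $t\in[0,T]$.
\item[(iv)] $\phi(T)$ lies in no sealed polytope.
\end{enumerate}
\end{prob}

\begin{defn}\label{def}
We write \emph{$\reach$ by open-loop controls} if each initial state in $\cS$
has a measurable, locally bounded input $\mu$ for which (i)--(iv) hold, with a
common $\varepsilon$. We write \emph{$\reach$ by piecewise affine feedback} if
Problem~\ref{prob} has a solution $k$ of the following kind. There are a
triangulation of $\cS$, with $n$-simplices $\cS^1,\dots,\cS^N$, and affine maps
$k^1,\dots,k^N$, such that $k(x)=k^j(x)$ for the largest $j$ with $x\in\cS^j$.
\end{defn}

Conditions (i)--(iii), the class of inputs, and the priority rule on shared
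faces are those of \cite{BG}.

\begin{rem}\label{rem:iv}
Condition (iv) follows from (i) and (iii) if the velocity at time $T$ crosses
$\cF_0$ transversally outward. By Nagumo's theorem, recalled in the Appendix, it
also follows if the input comes from a Lipschitz feedback. What it excludes is a
sliding exit, achieved by abandoning the invariance conditions just after time
$T$. Example~4 of \cite{BG} assigns this task to (iii). Accordingly, the proof
of \cite[Lemma~22]{BG} shows that the permitted velocities on a certain face of
$\cF_0$ lie in its tangent cones, and concludes that no trajectory exits from
that face. Since (iii) says nothing about $t>T$, this inference is an appeal to
(iv) for sealed faces of $\cF_0$. We use polytopes only for convenience: all our
results remain true if (iv) is imposed only for sealed faces of $\cF_0$ of
positive dimension and Assumption~\ref{assum} holds. This is checked in the
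Appendix.
\end{rem}

An \emph{admissible field} is an affine map $f:\RR^n\to\RR^n$ with
$f(v_i)\in\cY(v_i)$ for $i=0,\dots,n$. Any choice of such vertex values
determines one. It is the closed-loop vector field of the affine feedback that
interpolates the corresponding inputs at the vertices. The next lemma is
essentially contained in \cite{HVS04,HCS06,RB06}, and its proof is in the
Appendix.

\begin{lem}\label{lem:affine}
Let $f$ be an admissible field.
\begin{enumerate}
\item[(a)] $f(x)\in\cY(x)$ for all $x\in\cS$.
\item[(b)] A trajectory of $f$ that starts in $\cS$ and does not stay there
forever satisfies \textup{(i)} and \textup{(iv)}.
\item[(c)] No trajectory of $f$ stays forever in a compact convex set on which
$f$ has no zero.
\end{enumerate}
In particular, if $f$ has no zero in $\cS$, then its feedback solves RCP.
\end{lem}

\section{Necessary Conditions}
\label{sec:nec}

All that we need from open-loop solvability is one velocity at each vertex.

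\begin{thm}\label{thm:nec}
If $\reach$ by open-loop controls, then there are vectors $y_0,\dots,y_n$ such
that
\begin{equation}\label{eq:V}
y_i\in\cY(v_i)\ \text{ for all }i,\qquad
v_i+y_i\in\RR^n_+\setminus\cG\ \text{ whenever }v_i\in\cG .
\end{equation}
\end{thm}

\begin{proof}
Let $\phi$ be the open-loop trajectory from $v_i$. If $v_i\notin\cG$, condition
(iii) at $t=0$ supplies $y_i$. If $v_i\in\cG$, consider the polyhedron
\[
\cD_i:=(v_i+\cB)\cap\RR^n_+ .
\]
For any $p\in\cD_i\setminus\cG$, the vector $y_i:=p-v_i$ satisfies \eqref{eq:V}.
So suppose that $\cD_i\subset\cG$. Then $\cD_i$ is sealed: if $x\in\cD_i$ and
$y\in\cY(x)=\cB\cap\cC(x)$, then $x+sy\in\cD_i$ for small $s>0$.

Let $P$ be the orthogonal projection with kernel $\cB$. Hoffman's bound \cite{H}
says that the distance to the solution set of a finite, consistent system of
linear equations and inequalities is at most a constant times the amount by
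which the system is violated. Here it gives $\dist(x,\cD_i)\le c\|P(x-v_i)\|$
for $x\in\RR^n_+$. Since $P(Ax+a)$ vanishes on $\cD_i\subset\cG$, the function
$w(t):=P(\phi(t)-v_i)$ satisfies
\[
\|\dot w\|=\|P(A\phi+a)\|\le\|A\|\dist(\phi,\cD_i)\le c\|A\|\,\|w\|
\]
almost everywhere on $[0,T]$. As $w(0)=0$, Gronwall's inequality gives $w(T)=0$.
Thus $\phi(T)\in\cD_i$, contrary to (iv).
\end{proof}

\section{Piecewise Affine Feedback}
\label{sec:pwa}

We now turn the velocities \eqref{eq:V} into a feedback.

\begin{thm}\label{thm:pwa}
Suppose Assumption~\ref{assum} holds and $y_0,\dots,y_n$ satisfy \eqref{eq:V}.
Then RCP is solved by an affine feedback, or by a piecewise affine feedback of
the form
\begin{equation}\label{eq:fb}
k(x)=\begin{cases}
k^-(x),&\xi\cdot x<\theta,\\
k^+(x),&\xi\cdot x\ge\theta,
\end{cases}
\end{equation}
where $k^-$ and $k^+$ are affine, $\xi\in\RR^n$ and $\theta\in\RR$.
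\end{thm}

\begin{proof}
Let $f^+$ be the admissible field with $f^+(v_i)=y_i$. If $v_0\in\cG$, then
$y_0$ is a nonzero vector in $\cB\cap\RR^n_+$. For large $M$ the field
$f:=f^++My_0$ is admissible and has $\one\cdot f>0$ on $\cS$, so
Lemma~\ref{lem:affine} finishes the proof. Assume therefore that
$v_0\notin\cG$, and put
\[
J:=\{i\mid v_i\in\cG,\ v_i+y_i\notin\cS\},\qquad
\cE:=\conv\{v_i\mid i\in J\}.
\]
Let $f^-$ be the admissible field with $f^-(v_i)=0$ for $i\in J$ and
$f^-(v_i)=y_i$ otherwise. Let $k^\pm$ be the affine feedbacks that produce
$f^\pm$.

\emph{Step 1: every zero of $f^-$ in $\cS$ lies in $\cE$.}
Such a zero $x$ belongs to the face $\cG\subset\cF_0$. Hence
\[
x=x+f^-(x)=\sum_{v_i\in\cG}x_i\bigl(v_i+f^-(v_i)\bigr),
\]
and by the definition of $J$ this is a convex combination of points of $\cS$.
Because $\cG$ is a face, each point with positive weight lies in $\cG$. By
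\eqref{eq:V}, this forces $x_i=0$ for $i\notin J$, so $x\in\cE$. If $J$ is
empty, then $f^-$ has no zero in $\cS$ and we are done. Assume it is not empty.

\emph{Step 2: the switching hyperplane.}
For $i\in J$ we have $v_i+y_i\in\RR^n_+\setminus\cS$, so $\one\cdot y_i>0$.
Choose $\delta>0$ so small that
\[
\xi:=\one+\delta\sum_{j\in J}e_j
\]
still has $\xi\cdot y_i>0$ for all $i\in J$. Then $\xi\cdot f^+>0$ on $\cE$.
Also, $\cE$ is exactly the set where $\xi\cdot x$ attains its maximum $1+\delta$
over $\cS$. By compactness there is $\theta\in(0,1+\delta)$ such that
\begin{equation}\label{eq:cap}
\xi\cdot f^+>0\quad\text{on}\quad\cS^+:=\{x\in\cS\mid\xi\cdot x\ge\theta\}.
\end{equation}
By Step 1, $f^-$ has no zero in $\cS^-:=\{x\in\cS\mid\xi\cdot x\le\theta\}$.

\emph{Step 3: the feedback \eqref{eq:fb} solves RCP.}
Each field $f^\pm$ is nonzero on the compact set $\cS^\pm$, which gives (ii).
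Lemma~\ref{lem:affine}(a) gives (iii).

By \eqref{eq:cap}, we may work in a neighborhood of $\cS$ in which
$\xi\cdot x\ge\theta$ implies $\xi\cdot f^+(x)>0$. From any initial state we
obtain a trajectory by following $f^-$ until $\xi\cdot x\ge\theta$, and $f^+$
afterwards. Moreover, every trajectory $\phi$ is an arc of $f^-$ in
$\{\xi\cdot x\le\theta\}$ followed by an arc of $f^+$ in
$\{\xi\cdot x\ge\theta\}$, where either arc may be absent. Indeed, once
$\xi\cdot\phi$ exceeds $\theta$ it keeps increasing. It equals $\theta$ only on
a null set of times, since at almost every such time its derivative would be
both zero and positive.

By Lemma~\ref{lem:affine}(c), applied to $\cS^-$ and $\cS^+$, the trajectory
cannot stay in $\cS$ forever. From its first exit time it follows a single
admissible field for a while, so Lemma~\ref{lem:affine}(b) gives (i) and (iv).

Finally, the barycentric subdivisions of the polytopes $\cS^-$ and $\cS^+$
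together triangulate $\cS$. Numbering the simplices of $\cS^+$ last puts
\eqref{eq:fb} in the form required by Definition~\ref{def}.
\end{proof}

The main result follows. The equivalence of its first two statements is the
theorem of Broucke and Ganness.

\begin{thm}\label{thm:main}
Under Assumption~\ref{assum}, and with solvability defined by
\textup{(i)--(iv)}, these statements are equivalent:
\begin{enumerate}
\item $\reach$ by piecewise affine feedback.
\item $\reach$ by open-loop controls.
\item There are vectors $y_0,\dots,y_n$ satisfying \eqref{eq:V}.
\end{enumerate}
When they hold, two affine feedbacks and one switching hyperplane suffice.
\end{thm}

\begin{proof}
The input along a closed-loop trajectory, set to zero from shortly after the
exit, is an open-loop control satisfying (i)--(iv). So the first statement
implies the second. The second implies the third by Theorem~\ref{thm:nec}, and
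Theorem~\ref{thm:pwa} gives the rest.
\end{proof}

\section{Examples}
\label{sec:ex}

\subsection{Two feedbacks in place of three}

With $s:=\one\cdot x$, the four-dimensional system of \cite[Section~7.2]{BG} is
\begin{align*}
\dot x_1&=1-3s+4x_4-2u_2, & \dot x_2&=1-2x_4+u_2,\\
\dot x_3&=1-3s+4x_4-2u_1, & \dot x_4&=1-2x_4+u_1 .
\end{align*}
Here $\cG=\cF_0$, and the solution in \cite{BG} uses three affine feedbacks.
Condition \eqref{eq:V} holds with $y_0=\one$ and
\[
v_1+y_1=\tfrac12v_2,\quad v_2+y_2=2v_1,\quad
v_3+y_3=\tfrac12v_4,\quad v_4+y_4=2v_3 .
\]
Thus $J=\{2,4\}$. Take $\xi=(1,\frac32,1,\frac32)$ and $\theta=\frac54$. The
numbers $\xi\cdot y_i$ are $5,-\frac14,\frac12,-\frac14,\frac12$. On $\cS^+$ we
have $x_2+x_4\ge\frac12$, so $\xi\cdot f^+\ge\frac18$ there, which verifies
\eqref{eq:cap}. Hence RCP is solved by
\[
u_1=2x_4-s+\tfrac12x_3-\chi x_4,\qquad
u_2=2x_4-s+\tfrac12x_1-\chi x_2,
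\]
where $\chi=1$ if $\xi\cdot x\ge\frac54$ and $\chi=0$ otherwise.

\subsection{Sliding exits must be excluded}
\label{sec:counter}

Let $n=3$, $b:=e_1-e_2$ and $r:=1-x_1-x_2$, and consider
\[
\dot x=ub+re_3 .
\]
Then $r$ is constant along trajectories. The set $\cG$ is the edge $[v_1,v_2]$,
so Assumption~\ref{assum} holds, and this edge is sealed.

Conditions (i)--(iii) can be met by open-loop controls. If $r\ge\frac12$, take
$u=0$. If $0<r<\frac12$, take $u=\pm1$, switching to $+1$ when $x_1=0$ and to
$-1$ when $x_2=0$. In both cases $x_3$ grows until the state crosses $\cF_0$.
If $r=0$, take $u=1$, except that $u=-1$ at the single instant $T$ at which the
state passes through $v_1$. This last trajectory slides off the end of $\cG$.

However, no piecewise affine feedback meets (i)--(iii), whatever its values
outside $\cS$. Suppose one does. By (ii), $|u|>\varepsilon/2$ wherever $r$ is
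small. For each triangle of the triangulation not parallel to $b$, choose a
normal $\nu$ with $\nu\cdot b>0$. There are finitely many triangles, so for some
$\eta>0$ every $\nu\cdot(ub+re_3)$ has the sign of $u\ne0$ throughout
$\cS\cap\{r<\eta\}$.

In this region take a segment parallel to $b$ that runs through the interior of
$\cS$ from $x_1=0$ to $x_2=0$ and misses all edges of the triangulation. By
(iii), $u>0$ at its start and $u<0$ at its end. So at some interior point $p$ it
crosses a triangle at which $u$ jumps from positive to negative. Near $p$ the
vector field points toward this triangle from both sides, so a trajectory from
$p$ must initially stay in it. But on the triangle the field is transversal to
it. Hence no trajectory starts from $p$, a contradiction.

\section{Conclusion}

When the possible equilibria form a face and sliding exits are excluded,
solvability of RCP reduces to the vertex condition \eqref{eq:V}, and a single
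switch between two affine feedbacks is enough. Assumption~\ref{assum} enters the
proof of Theorem~\ref{thm:main} only in Step~1 of Theorem~\ref{thm:pwa}. We make
no claim about sufficiency of \eqref{eq:V} without it.

\section{Appendix}

We use Nagumo's theorem \cite{N} in this form: if $f$ is Lipschitz, $\cD$ is
locally closed, and $f(x)\in T_\cD(x)$ for all $x\in\cD$, then a trajectory of
$f$ starting in $\cD$ stays in $\cD$ for a positive time.

\begin{proof}[Proof of Lemma~\ref{lem:affine}]
(a) The relation $f(x)\in Ax+a+\cB$ extends from the vertices by convexity. A
point $x\in\cS$ with $x_j=0$ is a convex combination of the vertices $v_i$ with
$i\ne j$, and $e_j\cdot f(v_i)\ge0$ for each of them.

(b) Let $T:=\sup\{t\mid\phi([0,t])\subset\cS\}$ be the first exit time. By (a),
Nagumo's theorem applies to every sealed polytope, and also to
$\cS\setminus\cF_0$, whose tangent cone at $x$ is $\cC(x)$. So $\phi(T)$ lies in
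none of these sets. Each barycentric coordinate of $\phi$ is analytic in $t$,
and hence has constant sign on some interval $(T,T+\gamma)$. By the definition
of $T$, one of these signs is negative.

(c) Let $Z$ be the set, and let $\zeta\ne0$ be the point of the compact convex
set $f(Z)$ nearest to the origin. Then $\zeta\cdot f\ge\|\zeta\|^2$ on $Z$,
whereas $\zeta\cdot x$ is bounded on $Z$.
\end{proof}

\begin{proof}[Proof of the last claim in Remark~\ref{rem:iv}]
This argument serves only the comparison with \cite{BG}. Condition (iv) was used
as a hypothesis only to rule out $\cD_i\subset\cG$ in Theorem~\ref{thm:nec}. So
it suffices to show that if some $\cD_i$ lies in $\cG$, then one such $\cD_i$ is
a face of $\cF_0$ of positive dimension.

By (ii) and (iii) at $t=0$, each $\cY(v_j)$ contains a nonzero vector. Hence
$\cD_j\ne\{v_j\}$ for $v_j\in\cG$. Also $v_0\notin\cG$, since otherwise $\cD_i$
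would be unbounded. Among the $i$ with $\cD_i\subset\cG$, choose one for which
the smallest face $\cF$ containing $\cD_i$ is minimal. Then
$\cF\subset\cG\subset\cF_0$, and $\cD_i$ contains a relative interior point $x$
of $\cF$.

Let $v_j$ be a vertex of $\cF$ and $p\in\cD_j$. The point $x+x_j(p-v_j)$ lies in
$\cD_i\subset\cF$. So $p$ is a point of $\RR^n_+$ in the affine hull of $\cF$,
that is, $p\in\cF$. Thus $\cD_j\subset\cF$, and by minimality $\cD_j$ meets the
relative interior of $\cF$. A linear function vanishing on $\cB$ attains its
maximum over $\cF$ at some vertex $v_j$, hence on all of $\cD_j$, and is
therefore constant on $\cF$. It follows that $\cF\subset v_i+\cB$, so
$\cD_i=\cF$.
\end{proof}

\end{document}
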